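\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\res}{\operatorname{res}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\title{\bfseries CopulaClip: Degree-Optimal Polynomial Projections\\ for Norm-Ball Clipped Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norm-ball clipped local training (NBCLT) projects matrix updates onto a spectral-norm ball, and it avoids the SVD by using a degree-$d$ polynomial in the Gram matrix. The existing certificate bounds the variational residual of such a call by $\mathcal O(1/(\alpha^2d))$ per singular value, where $\alpha$ is the clipping ratio. It leaves open whether a fixed degree preserves convergence. We determine the cost of finite degree, both per call and over a training run. The minimax residual is $\Theta(\min\{\alpha/d,(1-\alpha^2)/d^2\})$, uniformly in $\alpha$ and $d$. It is attained by CopulaClip, a closed-form oracle, and the lower bound covers every polynomial map. With CopulaClip, every fixed degree retains the $\mathcal O(\epsilon^{-2})$ communication complexity of NBCLT. On matrices with $q$ singular values, the optimal loss in its convergence bound is a factor $\Theta(1+\sqrt{q/d})$ if feasibility is enforced on an interval, and $\Theta(1+\sqrt q/d)$ if it is enforced only on the spectrum. In contrast, the uniform-fit polynomial proposed with NBCLT can freeze training on a least-squares problem, at every degree $d\ge2$.
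\end{abstract}

\section{Introduction}

Spectral-norm constraints on updates are widely used in neural-network training. Muon and related methods orthogonalize the update~\cite{muon,scion}, and other methods clip its singular values~\cite{spectra,mucon}. Pan, Yang and Yang~\cite{nbclt} bring clipping to distributed learning with NBCLT, which reaches an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ rounds without knowing the problem constants. NBCLT projects twice per local step, so its authors replace the SVD by a polynomial oracle, PolyGram-RCClip.

Formally, let $Z\in\mathbb R^{q'\times q}$ with $q'\ge q$, and let $\cB_\tau=\{Y:\|Y\|_\op\le\tau\}$. An approximate projection $Y$ of $Z$ must lie in $\cB_\tau$, and its error is measured by the variational residual
\begin{equation}\label{eq:res}
\res(Z,Y):=\max_{U\in\cB_\tau}\langle Z-Y,U-Y\rangle .
\end{equation}
The oracle uses a scale $s\ge\|Z\|_\op$, and $\alpha=\tau/s$ is the clipping ratio.

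\begin{table}[tbp]
\centering\small
\caption{Worst-case residual of one call with $s=1$. The last column is the degree that meets the single-call target of~\cite{nbclt}, for fixed $q$ and a fixed number of clients.}
\label{tab:call}
\begin{tabular}{llll}
\toprule
Oracle & Residual & Range & Degree\\
\midrule
Certificate of \cite{nbclt} & $\mathcal O(q/(\alpha^2d))$ & $d\gtrsim\alpha^{-3}$ & $\mathcal O(\epsilon^{-10})$\\
Uniform fit of \cite{nbclt} (Theorem~\ref{thm:stall}) & $\Omega(q\alpha)$ & $2\le d\lesssim\alpha^{-1}$ & $\Omega(\epsilon^{-3})$\\
\textbf{CopulaClip} (Theorem~\ref{thm:cert}) & $\mathcal O(q\min\{\alpha/d,(1-\alpha^2)/d^2\})$ & all $d,\alpha$ & $\mathcal O(\epsilon^{-1})$\\
\textbf{Any polynomial map} (Theorem~\ref{thm:minimax}) & $\Omega(q\min\{\alpha/d,(1-\alpha^2)/d^2\})$ & all $d,\alpha$ & $\Omega(\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

Polynomial filters for the polar factor~\cite{polar} and for semidefinite projection~\cite{kang} are designed to minimize a uniform error, and clipping can be assembled from such filters~\cite{cesista,mucon}. To our knowledge, the only degree bound for the residual~\eqref{eq:res} is \cite[Theorem C.3]{nbclt}, which also passes through uniform approximation. That bound deteriorates as $\alpha\to0$. This is the regime in which NBCLT runs, because its radius shrinks with the horizon. Our first question is therefore:
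\begin{quote}
\emph{What is the smallest residual that a feasible polynomial of degree $d$ can guarantee?}
\end{quote}

A small residual on every input may be more than training needs. Convergence with inexact orthogonalization has been established for Muon~\cite{shulgin,kim}. For NBCLT, the experiments use $d=20$, and the absence of a guarantee at fixed degree is listed as a limitation~\cite[Appendix F]{nbclt}. Recent methods also adapt their filters to the spectrum of the input~\cite{prism,topollai,deflation}, which suggests that the answer may depend on how feasibility is enforced. Our second question is:
\begin{quote}
\emph{Does a fixed degree preserve the convergence rate of NBCLT, and how much must it lose against exact projection?}
\end{quote}

We answer both questions up to absolute constants.
\begin{itemize}
\item We determine the minimax residual for all $d$ and $\alpha$ (Table~\ref{tab:call}) and attain it with an explicit oracle. For $\alpha d\to0$ we also identify the sharp constant. The rate $d^{-2}$ holds for every norm ball.
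\item We prove that every fixed degree preserves the rate of federated NBCLT, with a matching lower bound on the loss. Staying within a constant factor of the exact-projection guarantee takes degree $\Theta(q)$ under interval feasibility, and $\Theta(\sqrt q)$ under spectrum feasibility.
\item We solve the coefficient-design program of~\cite{nbclt} for $\alpha\le1/(4d+2)$. Its unique solution maps some large singular values to zero, and NBCLT can then fail to move. This does not contradict the theorems of~\cite{nbclt}, which assume exact projections or a residual budget.
\end{itemize}

\section{Preliminaries: Polynomial Oracles under a Residual Budget}

\subsection{A Scalar Example}
Let $\cP_d$ be the space of odd real polynomials of degree at most $2d+1$. For $P(x)=x\tilde P(x^2)$ in $\cP_d$, the matrix $P(Z):=Z\tilde P(Z^\top Z)$ can be evaluated with $d$ products by the Gram matrix. Let $\sigma_1\ge\dots\ge\sigma_q$ be the singular values of $Z$. Duality of the spectral and nuclear norms gives
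\begin{equation}\label{eq:scalar}
\res(Z,P(Z))=\sum_{i=1}^q r_\tau(\sigma_i,P(\sigma_i)),\qquad
r_\tau(x,y):=\max_{\pm}\,(x-y)(\pm\tau-y).
\end{equation}
The function $r_\tau$ is convex in $y$, and $r_\tau(sx,sy)=s^2r_\alpha(x,y)$.

Suppose that $x\ge0$ and that $y=\min\{x,\alpha\}-e$ undershoots the exact projection by $e\ge0$. Then
\[
r_\alpha(x,y)=(x-y)(\alpha-y)=e\,(e+|x-\alpha|).
\]
Polynomials are least accurate at the kink $x=\alpha$, but there the residual charges only $e^2$. A good transfer should therefore stay below $\min\{x,\alpha\}$ and concentrate its error near the kink.

\subsection{Two Oracle Classes and the Training Method}\label{sec:method}
We call a degree-$d$ oracle \emph{interval-feasible} if each output has the form $sP(Z/s)$, where $s\ge\|Z\|_\op$, $P\in\cP_d$, and $|P|\le\tau/s$ on all of $[0,1]$. PolyGram-RCClip is of this kind. We call it \emph{spectrum-feasible} if each output has the form $P(Z)$ with $P\in\cP_d$ and lies in $\cB_\tau$. In both classes the choices may change arbitrarily from call to call.

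We recall NBCLT-FL for one matrix block and an oracle $\cA$ of radius $\tau=\eta$. The objective is $F=\frac1M\sum_if_i$. Client $i$ keeps a control variate $c_i^t$, initially one stochastic gradient at $x^1$, and $m^t=\frac1M\sum_ic_i^t$. In each of $T$ rounds, $N$ clients are sampled uniformly and independently of the past. Each starts from $x=x^t$ and $\hat\Delta=0$, and repeats the following $K$ times:
\[
g\leftarrow\eta\big(\nabla f_i(x,\xi)-c_i^t\big)+m^t,\qquad
\hat\Delta\leftarrow\cA(\hat\Delta-g),\qquad
x\leftarrow x+\cA(\hat\Delta-g).
\]
It then sets $c_i^{t+1}=(1-\gamma)c_i^t+\gamma\hat c_i^t$, where $\hat c_i^t$ is the mean of its $K$ stochastic gradients. The other control variates are unchanged, and $x^{t+1}$ is the mean of the $N$ local models. Throughout we use the parameter-free choice of \cite[Theorem 5]{nbclt}:
\begin{equation}\label{eq:param}
\eta=N^{1/4}(KT)^{-3/4},\qquad \gamma=\sqrt{NK/(T+K)},\qquad NK\le T.
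\end{equation}

\section{CopulaClip Framework}

\subsection{Transfer Design}
If $U$ is uniform on $[0,1]$, then $\min\{x,\alpha\}=\Pr(U\le x,\,U\le\alpha)$. We replace the second $U$ by a nearby uniform variable $V$. The joint distribution function, called a copula, then lies between $0$ and $\min\{x,\alpha\}$. Feasibility and undershooting thus hold automatically, and it remains to make the copula a polynomial.

We use a spherical kernel of the type introduced by Newman and Shapiro~\cite{newman}. Let $\cL_j$ be the Legendre polynomials, let $t_1$ be the largest zero of $\cL_{d+1}$, and set
\[
k_d(t)\propto\Big(\frac{\cL_{d+1}(t)}{t-t_1}\Big)^2,\qquad \frac12\int_{-1}^1k_d=1,\qquad k_d=\sum_{j=0}^{2d}a_j\cL_j .
\]
Draw $(u,v)$ from $\mathbb S^2\times\mathbb S^2$ with density $k_d(\langle u,v\rangle)$ relative to the uniform law. Put $U=|u_3|$ and $V=|v_3|$. Lemma~\ref{lem:copula} shows that
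\begin{equation}\label{eq:copula}
\cC_d(x,\alpha):=\Pr(U\le x,\,V\le\alpha)=\sum_{j=0}^da_{2j}\Big(\int_0^x\cL_{2j}\Big)\Big(\int_0^\alpha\cL_{2j}\Big).
\end{equation}
For example, $\cC_0=x\alpha$ and $\cC_1=x\alpha\,[1+\frac14(1-x^2)(1-\alpha^2)]$.

\paragraph{The oracle.}
Given $Z$, $\tau$ and $s\ge\|Z\|_\op$, \emph{CopulaClip} returns $Z$ if $s\le\tau$. Otherwise it returns $sP(Z/s)$ with $P=\cC_d(\cdot,\tau/s)\in\cP_d$. It is interval-feasible, and the $d+1$ numbers $a_{2j}$ serve every clipping ratio.

\subsection{A Deflated Oracle}
A spectrum-feasible oracle can spend half of its degree on the largest singular values. We combine the outlier argument from conjugate-gradient theory~\cite{axelsson} with the integral representation used for Stieltjes functions~\cite{frommer}. Let $k=\lfloor\frac{d+1}2\rfloor$, $j=d+1-k$ and $\ell=\sigma_{k+1}$, and let $\mathrm T_j$ be the Chebyshev polynomial. Define
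\begin{equation}\label{eq:deflated}
\varphi(\lambda)=\frac{1+\mathrm T_j(1-2\lambda/\ell^2)}2\prod_{i\le k}\Big(1-\frac\lambda{\sigma_i^2}\Big),\qquad
S(x)=\frac2\pi\int_0^\infty\frac{x}{x^2+t^2}\Big(1-\frac{\varphi(x^2)}{\varphi(-t^2)}\Big)dt .
\end{equation}
If $\operatorname{rank}Z\le k$, omit the Chebyshev factor and take the product over the nonzero $\sigma_i$. The \emph{deflated oracle} returns $\tau S(Z)$.

\section{Residual and Convergence Guarantees}

\subsection{Residual of a Single Call}

\begin{theorem}[Certificate for CopulaClip]\label{thm:cert}
Let $d\ge0$, $0<\tau<s$ and $\|Z\|_\op\le s$. The output $Y$ of CopulaClip lies in $\cB_\tau$, and
\[
\res(Z,Y)\le\min\bigg\{\frac{5s}{d+1}\sum_{i=1}^q\min\{\sigma_i,\tau\},\ \frac{25\,q\,(s^2-\tau^2)}{(d+1)^2}\bigg\}.
\]
\end{theorem}

The certificate in~\cite{nbclt} has order $(\tau\|Z\|_*+\|Z\|_F^2)/(\alpha^2d)$. Up to an absolute constant, Theorem~\ref{thm:cert} improves it by a factor of at least $1/\alpha$ on every input. To state optimality, define
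\[
\cR_d(\alpha):=\min_{\substack{P\in\cP_d\\|P|\le\alpha\text{ on }[0,1]}}\ \max_{0\le x\le1}r_\alpha(x,P(x)),\qquad
\psi_d(\alpha):=\min\Big\{\frac\alpha{d+1},\frac{1-\alpha^2}{(d+1)^2}\Big\}.
\]
Let $E_j$ be the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree at most $j$.

\begin{theorem}[Minimax residual]\label{thm:minimax}
Let $d\ge0$ and $\alpha=\tau/s\in(0,1)$.
\begin{enumerate}
\item[(a)] $\psi_d(\alpha)/8000\le\cR_d(\alpha)\le25\,\psi_d(\alpha)$.
\item[(b)] $|\cR_d(\alpha)-2\alpha E_{2d+2}|\le2\alpha^2$.
\item[(c)] Let $\Phi:\cB_s\to\cB_\tau$ be any polynomial map of total degree at most $2d+1$ in the matrix entries. Then $\res(Z,\Phi(Z))\ge qs^2\cR_d(\alpha)$ for some $Z\in\cB_s$.
\item[(d)] If $q\ge d+2$, then even with coefficients chosen after seeing the input,
\[
\sup_{Z\in\cB_s}\ \inf_{P\in\cP_d:\,P(Z)\in\cB_\tau}\res(Z,P(Z))\ge(q-d-2)\,s^2\,\cR_d(\alpha).
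\]
\end{enumerate}
\end{theorem}

By (c) and~\eqref{eq:scalar}, Gram polynomials are exactly minimax among all polynomial maps. By (b), $\cR_d(\alpha)\sim\beta\alpha/d$ when $d\to\infty$ and $\alpha d\to0$. Here $\beta=\lim_j2jE_{2j}=0.2801\ldots$ is Bernstein's constant~\cite{bernstein,varga}.

For the last column of Table~\ref{tab:call}, fix $N$ and take $K\asymp T\asymp\epsilon^{-2}$. At scale $s=1$ we have $\alpha\asymp T^{-3/2}$, and the single-call target in \cite[Theorem 6]{nbclt} is $1/(KT)\asymp T^{-2}$. By (a), the necessary and sufficient degree is $\Theta(\sqrt T)$.

The exponent $2$ is not special to spectral geometry. For a general norm ball $\cD$, define the residual by~\eqref{eq:res} with $\cD$ in place of $\cB_\tau$.

\begin{proposition}[Arbitrary norm balls]\label{prop:general}
Let $\cD\subset\mathbb R^D$ be a norm ball with Euclidean inradius $\alpha\in(0,1)$, and suppose $k=\lfloor(2d+1)/D\rfloor\ge1$. Among polynomial maps of degree at most $2d+1$ from the Euclidean unit ball into $\cD$, the least worst-case residual lies between $\cR_d(\alpha)$ and $\frac D4\tan^2\frac\pi{k+2}$. For fixed $\cD$, it is therefore $\Theta(d^{-2})$.
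\end{proposition}

\subsection{Convergence at Fixed Degree}

\begin{assumption}[Problem class of \cite{nbclt}]\label{as}
Each $f_i$ is $L$-smooth in the Frobenius norm, and $\Delta_F:=F(x^1)-\inf F<\infty$. Conditioned on the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.
\end{assumption}

No bound on heterogeneity is assumed. Write $p=N/M$ and
\[
B:=\Delta_F+q+Lq/p+\sigma\sqrt q,\qquad
\kappa_{\rm int}:=1+\sqrt{\frac q{d+1}},\qquad
\kappa_{\rm spec}:=1+\frac{\sqrt q}{d+1}.
\]

\begin{theorem}[Fixed-degree convergence of NBCLT-FL]\label{thm:conv}
Under Assumption~\ref{as} and the parameters~\eqref{eq:param}, for every $d\ge0$,
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\E\|\nabla F(x^t)\|_*\le\frac{15\,\kappa\,B}{(NKT)^{1/4}} .
\end{equation}
Here $\kappa=1$ for exact projection, $\kappa=3\kappa_{\rm spec}$ for the deflated oracle, and $\kappa=16\kappa_{\rm int}$ for CopulaClip with any scale satisfying $\|Z\|_\op\le s\le1.01\|Z\|_F$.

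For CopulaClip, let $\overline{\mathfrak R}_T$ be the expected total residual of a client's $2K$ calls, averaged over rounds and sampled clients. Then $\overline{\mathfrak R}_T\le264\,q\kappa B/((d+1)T)$.
\end{theorem}

With $NK=\Theta(T)$, every fixed degree thus gives $\mathcal O(\epsilon^{-2})$ rounds and $\mathcal O(\epsilon^{-4})$ gradients. The budget $\overline{\mathfrak R}_T=\mathcal O(1/T)$, a hypothesis in \cite[Theorem 6]{nbclt}, holds for all horizons. The reason is that the residual is bounded by a multiple of the oracle's input norm, which shrinks with the gradient. Both loss factors are optimal.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge0$, $N=M$ and $NKT\ge q^2$, and use~\eqref{eq:param}. There is a convex noiseless problem with identical clients on which every interval-feasible oracle of degree $d$ gives
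\[
\|\nabla F(x^t)\|_*\ge\frac{c\,\kappa_{\rm int}\,B}{(NKT)^{1/4}}\qquad\text{for all }t\le T .
\]
The same statement holds for spectrum-feasible oracles with $\kappa_{\rm spec}$ in place of $\kappa_{\rm int}$.
\end{theorem}

\subsection{Failure of the Uniform Fit}
Theorem~\ref{thm:conv} depends on the choice of polynomial. In our notation, the design program of \cite[Appendix C.3]{nbclt} is
\begin{equation}\label{eq:lp}
\min_{P\in\cP_d}\ \sup_{0<x\le1}\frac{|P(x)-\min\{x,\alpha\}|}x\qquad\text{subject to }0\le P\le\alpha\text{ on }[0,1].
\end{equation}
It is paired with the scale
\begin{equation}\label{eq:scale}
s(Z)=1.0001\min\Big\{\|Z\|_F,\ \sqrt{\|Z\|_1\|Z\|_\infty},\ \sqrt{\|Z^\top Z\|_\infty}\Big\},
\end{equation}
where $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums.

\begin{theorem}[The uniform fit can freeze training]\label{thm:stall}
For every $d\ge2$ there is $S^\star\in\cP_d$ with a zero $\zeta\in[0.22,0.96]$ such that $\alpha S^\star$ is the unique solution of~\eqref{eq:lp} for all $0<\alpha\le1/(4d+2)$. In particular, its scalar residual at $\zeta$ is at least $0.22\alpha$.

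Moreover, there is a $2048\times2048$ orthogonal projector $\Pi$ with the following property. Run NBCLT-FL with the oracle \eqref{eq:lp}--\eqref{eq:scale} and exact gradients on $f_i(x)=\frac12\langle\Pi,x\rangle^2$. If $\|\nabla F(x^1)\|_\op\ge(4d+2)\eta$, then $x^t=x^1$ for all $t$.
\end{theorem}

Since $\eta\to0$ as $T\to\infty$, every nonstationary starting point is frozen once the horizon is long enough. For $d=20$, the range $\alpha\le1/82$ contains the smallest table entry $10^{-3}$ of~\cite{nbclt}. The table lookup and rescaling used there therefore also return a multiple of $S^\star$ in this range, if the entries solve~\eqref{eq:lp} exactly. The scale~\eqref{eq:scale} satisfies the hypothesis of Theorem~\ref{thm:conv}, so replacing the table by~\eqref{eq:copula} restores convergence with the same number of matrix products.

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

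\section{Residual analysis}

\subsection{Notation and preliminaries}
Throughout the appendices, $n:=2d+1$. For a real trigonometric polynomial $Q$ of degree at most $n$, write $\|Q\|$ for its supremum norm. The Bernstein--Szeg\H{o} inequality \cite[Section 5.1]{borwein} states that $Q'^2+n^2Q^2\le n^2\|Q\|^2$. We use the following consequences.
\begin{enumerate}
\item[(B1)] $\|Q'\|\le n\|Q\|$, and $\arcsin(Q/\mu)$ is $n$-Lipschitz for any positive $\mu\ge\|Q\|$.
\item[(B2)] If $|Q(t^*)|=\|Q\|>0$, then $Q(t)/Q(t^*)\ge1-n^2(t-t^*)^2/2$.
\item[(B3)] If $P\in\cP_d$ and $|P|\le\mu$ on $[0,1]$, then $|P(x)|\le n\mu|x|$ on $[-1,1]$.
\end{enumerate}
Property (B2) is Taylor's formula with $\|Q''\|\le n^2\|Q\|$. Property (B3) is Schur's inequality. It follows from (B1), which gives $|P(\sin t)|\le\mu\sin(\min\{nt,\pi/2\})\le n\mu\sin t$ on $[0,\pi/2]$.

\subsection{Auxiliary lemmas}
Let $\Theta\in[0,\pi]$ be the angle between $u$ and $v$, and set $\vartheta:=(\E\Theta^2)^{1/2}$.

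\begin{lemma}[Polynomial copula]\label{lem:copula}
Each of $U$ and $V$ is uniform on $[0,1]$ and independent of $\Theta$. Formula~\eqref{eq:copula} holds, and $\vartheta\le5/(d+1)$.
\end{lemma}
\begin{proof}
The law of $(u,v)$ is exchangeable and invariant under simultaneous rotations. Given $\Theta$, each of $u$ and $v$ is therefore uniform on the sphere. A coordinate of a uniform point of $\mathbb S^2$ is uniform on $[-1,1]$. This proves the first claim.

By the Legendre addition theorem, the average of $\cL_j(\langle u,v\rangle)$ over longitudes is $\cL_j(u_3)\cL_j(v_3)$. Hence $(u_3,v_3)$ has density $\frac14\sum_ja_j\cL_j(u_3)\cL_j(v_3)$. Integrating over $[-x,x]\times[-\alpha,\alpha]$ gives~\eqref{eq:copula}.

The variable $\cos\Theta$ has density $k_d/2$. Orthogonality of $\cL_{d+1}$ to polynomials of degree $d$ gives $\int(t-t_1)k_d=0$, so $\E\cos\Theta=t_1$. Bruns' inequality \cite[Theorem 6.21.2]{szego} gives $\arccos t_1\le\pi/(d+\frac32)$. Since $\Theta^2\le\frac{\pi^2}2(1-\cos\Theta)$, we obtain $\vartheta\le\frac\pi2\arccos t_1\le5/(d+1)$.
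\end{proof}

\begin{lemma}[Two-sided control of the transfer]\label{lem:transfer}
For $0<x\le y\le1$, the value $C=\cC_d(x,y)=\cC_d(y,x)$ satisfies
\[
\frac{xy}{\pi(y+\vartheta)}\le C\le x,\qquad (x-C)(y-C)\le\min\{x\vartheta,\ (1-y^2)\vartheta^2\}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: the product bound.}
Let $A=x-C=\Pr(U\le x,\,V>y)\ge0$. Put $\delta=\arcsin y-\arcsin x$ and $w=\sqrt{1-y^2}$. The absolute latitudes $\arcsin U$ and $\arcsin V$ differ by at most $\Theta$. Independence from $\Theta$ gives
\[
A\le x\Pr(\Theta>\delta),\qquad A\le(1-y)\Pr(\Theta>\delta)\le w^2\Pr(\Theta>\delta).
\]
Conditioning on $\phi=\arcsin V$, which has density $\cos\phi$, also gives
\[
A\le\int_{\arcsin y}^{\pi/2}\cos\phi\,\Pr(\Theta\ge\phi-\arcsin x)\,d\phi\le w\,\E(\Theta-\delta)_+ .
\]
The product to be bounded equals $A^2+A(y-x)$. Using $A\le x$ and $y-x\le\delta$, it is at most
\[
x\,\E(\Theta-\delta)_++x\delta\Pr(\Theta>\delta)\le x\,\E\Theta\le x\vartheta .
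\]
Using instead $y-x\le w\delta+\delta^2/2$ and Jensen's inequality, it is at most
\[
w^2\,\E\big[\big((\Theta-\delta)^2+\delta(\Theta-\delta)+\delta^2/2\big)\mathbf 1_{\Theta>\delta}\big]\le w^2\vartheta^2 .
\]

\textbf{Step 2: the lower bound on $C$.}
Given $\Theta=\theta$, the pair $(u_3,v_3)$ has the law of $(\omega_1,\ \omega_1\cos\theta+\omega_2\sin\theta)$ with $\omega$ uniform on $\mathbb S^2$. The density of $(\omega_1,\omega_2)$ is at least $1/(2\pi)$ on the unit disc. Let $h=y/(y+\theta)$. The rhombus with vertices $(\pm x,0)$ and $(0,\pm h)$ lies in the disc and has area $2xh$. On it, $U\le x$ and $V\le\max\{x,h\theta\}\le y$. Thus $C\ge\frac{xy}\pi\,\E\frac1{y+\Theta}$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}[Restriction to a line]\label{lem:line}
Let $\cD$ be a norm ball. Let $J\ne0$ satisfy $\alpha J\in\cD$ and $|\langle Y,J\rangle|\le\alpha\langle J,J\rangle$ for all $Y\in\cD$. Then every polynomial map $\Phi$ of degree at most $n$ from the segment $[-J,J]$ into $\cD$ has residual at least $\langle J,J\rangle\cR_d(\alpha)$ at some point of the segment.
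\end{lemma}
\begin{proof}
Write $\Phi(xJ)=P_0(x)J+Y^\perp$ with $Y^\perp\perp J$. Then $P_0$ has degree at most $n$, and $|P_0|\le\alpha$ on $[-1,1]$. Testing~\eqref{eq:res} at $\pm\alpha J$ shows that the residual at $xJ$ is at least $\langle J,J\rangle\,r_\alpha(x,P_0(x))$. Let $P$ be the odd part of $P_0$. Then $|P|\le\alpha$. Convexity and the identity $r_\alpha(-x,-y)=r_\alpha(x,y)$ give
\[
r_\alpha(x,P(x))\le\tfrac12r_\alpha(x,P_0(x))+\tfrac12r_\alpha(-x,P_0(-x)).
\]
The left side is at least $\cR_d(\alpha)$ for some $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}
Lemma~\ref{lem:transfer} gives $0\le\cC_d(x,\alpha)\le\min\{x,\alpha\}$ and
\[
r_\alpha(x,\cC_d(x,\alpha))\le\min\big\{\vartheta\min\{x,\alpha\},\ \vartheta^2(1-\alpha^2)\big\}.
\]
Insert $x=\sigma_i/s$, multiply by $s^2$, and sum using~\eqref{eq:scalar}. The same display proves the upper bound in Theorem~\ref{thm:minimax}(a). \qed

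\subsection{Proof of Theorem~\ref{thm:minimax}}
For the lower bound in (a), fix $P\in\cP_d$ with $|P|\le\alpha$ on $[0,1]$. Let $R=\max_{[0,1]}r_\alpha(x,P(x))$ and $Q(t)=\sin t-P(\sin t)$. Steps 1--3 cover all values of $\alpha$.

\paragraph{Step 1: $\alpha\le1/(2n)$.}
At $x=1/(2n)$, (B3) gives $P(x)\le\alpha/2\le x/2$. Hence $R\ge\alpha x/4=\alpha/(8n)$.

\paragraph{Step 2: $1-\alpha\le1/(5n^2)$.}
We have $\|Q\|\ge Q(\pi/2)\ge1-\alpha$. By symmetry, the norm is attained at some $t^*\in[0,\pi/2]$. Let $t=\min\{t^*,\pi/2-1/n\}$ and $x=\sin t$. By (B2), $|x-P(x)|\ge(1-\alpha)/2$. Also $x\le\cos(1/n)\le1-0.45/n^2$, so $\alpha-x\ge1/(4n^2)$. For $0\le x\le\alpha$ we have $r_\alpha(x,y)\ge|x-y|(\alpha-x)$. Therefore $R\ge(1-\alpha)/(8n^2)$.

\paragraph{Step 3: the remaining range.}
This step is a version of Bernstein's lower bound at a kink that is uniform in the kink's position. Let $t_0=\arcsin\alpha>1/(2n)$ and $w=\cos t_0>1/(\sqrt5\,n)$. Write $\bar x$ for the projection of $x$ onto $[-\alpha,\alpha]$. For $|y|\le\alpha$,
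\[
r_\alpha(x,y)\ge(x-y)(\bar x-y)\ge(\bar x-y)^2 .
\]
So the $w$-Lipschitz function $g(t)=\sin t-\overline{\sin t}$ satisfies $\|Q-g\|\le e:=\sqrt R$. We claim that $e\ge w/(44n)$, and may assume $e\le w/(4n)$.

Apply (B2) to $Q'$ and integrate over the interval of length $2/n$ centered at a maximizer of $|Q'|$. This gives
\[
\frac5{3n}\|Q'\|\le\frac{2w}n+2e\le\frac{5w}{2n}.
\]
Hence $\|Q'\|\le\frac32w$ and $\|Q''\|\le\frac32wn$. Put $h=1/(6n)$, so that $h<t_0$ and $h<\frac25w<\frac\pi2-t_0$. Then
\[
g(t_0+h)-2g(t_0)+g(t_0-h)=\sin(t_0+h)-\sin t_0\ge wh-h^2/2\ge\tfrac45wh .
\]
The left side is at most $h^2\|Q''\|+4e\le\frac14wh+4e$, which proves the claim. Thus $R\ge(1-\alpha^2)/(44n)^2$. Since $n\le2(d+1)$, each of the three steps gives $R\ge\psi_d(\alpha)/8000$.

\paragraph{Step 4: part (b).}
Write $P=\alpha S$ with $|S|\le1$. For $x\ge0$, the value $r_\alpha(x,\alpha S)=\alpha|x-\alpha S|-\alpha xS+\alpha^2S^2$ differs from $\alpha x(1-S)$ by at most $2\alpha^2$. It therefore suffices to show that $\min_S\max_{[0,1]}x(1-S(x))=2E$, where $E=E_{2d+2}$.

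If this maximum equals $\mu$ for some $S$, then $xS(x)+\mu/2$ approximates $|x|$ within $\mu/2$. Hence $\mu\ge2E$.

Conversely, let $b$ be the best approximant, which is even. The error $e(x)=x-b(x)$ has $d+3$ alternation points in $[0,1]$. By Descartes' rule, $e'=1-b'$ has at most $d+1$ positive zeros. So $0$ and $1$ are alternation points, and the interior ones $x_1<\dots<x_{d+1}$ are all the positive zeros of $e'$. Since $e'(0)=1$, we get $e(0)=-E$ and $e(x_1)=E$.

By Rolle's theorem, all $d$ positive zeros of $b''$ lie beyond $x_1$. Thus $b'$ increases from $0$ to $1$ on $[0,x_1]$. It follows that $e(x)+E\le x$ on that interval, and in particular $2E\le x_1$. Hence $0\le e(x)+E\le\min\{x,2E\}$ on $[0,1]$. The polynomial $S=(b-E)/x\in\cP_d$ has $x(1-S)=e+E$. It satisfies $0\le S\le1$ and attains $2E$.

\paragraph{Step 5: part (c).}
Apply Lemma~\ref{lem:line} with $J=s[I_q;0]$, for which $\langle J,J\rangle=qs^2$.

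\paragraph{Step 6: part (d).}
Rescale to $s=1$ and fix $R<\cR_d(\alpha)$. The closed convex sets
\[
\{P\in\cP_d:\ |P(x)|\le\alpha,\ r_\alpha(x,P(x))\le R\},\qquad x\in[0,1],
\]
have empty intersection. Any $d+1$ of them at distinct nonzero points have compact intersection, so some finite subfamily has empty intersection. By Helly's theorem, we may take this subfamily to be indexed by a set $X$ of at most $d+2$ points.

The vectors $(P(x))_{x\in X}$ with $P\in\cP_d$ and $|P|\le\alpha$ on $X$ form a compact convex set. The minimax theorem gives a probability vector $\mu$ with $\sum_{x\in X}\mu_xr_\alpha(x,P(x))\ge R$ for all such $P$. Let $Z$ have each $x\in X$ as a singular value with multiplicity $1+\lfloor(q-d-2)\mu_x\rfloor$, and pad with zeros. Every feasible $P(Z)$ then has residual at least $(q-d-2)R$. Now let $R\uparrow\cR_d(\alpha)$. \qed

\subsection{Proof of Proposition~\ref{prop:general}}
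Let $\alpha J$ be a boundary point of $\cD$ nearest to the origin. A supporting hyperplane there also supports the inscribed ball, so it is orthogonal to $J$. Lemma~\ref{lem:line} gives the lower bound.

For the upper bound, let $X$ be a bounded random vector with mean $z$. Let $\bar X$ be its projection onto $\cD$, and put $\nu=X-\bar X$ and $y=\E\bar X\in\cD$. For $u\in\cD$ we have $\langle\nu,u-\bar X\rangle\le0$. Together with $\langle a,b\rangle\le\frac14\|a+b\|_2^2$, this gives
\begin{equation}\label{eq:cov}
\langle z-y,u-y\rangle=\E\langle\nu,u-y\rangle\le\E\langle\nu-\E\nu,\bar X-y\rangle\le\tfrac14\E\|X-z\|_2^2 .
\end{equation}
The Fej\'er--Korovkin kernel~\cite{korovkin} is an even probability density on the circle. It is a trigonometric polynomial of degree $k$, and its first cosine moment is $\rho=\cos\frac\pi{k+2}$. Draw $\Theta_1,\dots,\Theta_D$ independently from it. For $z_i=\cos\theta_i$, set $X_i=\cos(\theta_i+\Theta_i)/\rho$. Then $\E X=z$ and
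\[
\operatorname{Var}X_i\le\rho^{-2}\,\E|e^{\mathrm i\Theta_i}-\rho|^2=\tan^2\tfrac\pi{k+2}.
\]
As a convolution with the kernel, $y$ is an even trigonometric polynomial of degree at most $k$ in each $\theta_i$. It is therefore a polynomial in $z$ of total degree at most $kD\le n$, and~\eqref{eq:cov} bounds its residual. \qed

\section{Training analysis}

\subsection{Auxiliary lemmas}
For $\kappa\ge1$, call an oracle \emph{$\kappa$-efficient} if every output $Y$ lies in $\cB_\tau$ and satisfies
\begin{equation}\label{eq:eff}
\tau\|Z\|_*\le\kappa\langle Z,Y\rangle+q\tau^2 .
\end{equation}
Exact projection is $1$-efficient, since $\tau\sigma_i\le\sigma_i\min\{\sigma_i,\tau\}+\tau^2$. Below we use that $z^2\le az+b^2$ implies $z\le a+b$ for nonnegative $a,b,z$.

\begin{lemma}[Efficiency of CopulaClip]\label{lem:eff1}
If $\|Z\|_\op\le s\le1.01\|Z\|_F$, then CopulaClip is $16\kappa_{\rm int}$-efficient.
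\end{lemma}
\begin{proof}
Since $\langle Z,Y\rangle\ge0$, we may assume $\|Z\|_*>q\tau$, and then $s>\tau$. By Lemma~\ref{lem:transfer},
\[
\frac\pi\tau\langle Z,Y\rangle\ge\Gamma:=\sum_i\frac{\sigma_i^2}{\max\{\sigma_i,\tau\}+s\vartheta}\ge\frac{\|Z\|_F^2}{(1+\pi)s}\ge\frac s5 .
\]
By Cauchy--Schwarz,
\[
\|Z\|_*^2\le\Gamma\,(\|Z\|_*+q\tau+qs\vartheta)\le2\Gamma\|Z\|_*+\frac{25q\Gamma^2}{d+1}.
\]
Hence $\|Z\|_*\le5\kappa_{\rm int}\Gamma$, and $5\pi<16$.
\end{proof}

\begin{lemma}[Efficiency of the deflated oracle]\label{lem:eff2}
The deflated oracle is spectrum-feasible of degree $d$, and it is $3\kappa_{\rm spec}$-efficient.
\end{lemma}
\begin{proof}
The polynomial $\varphi$ has degree at most $d+1$, all its roots are positive, and $\varphi(0)=1$. Since $x^2+t^2$ divides $\varphi(-t^2)-\varphi(x^2)$, the integrand in~\eqref{eq:deflated} lies in $\cP_d$, with coefficients $\mathcal O((1+t^2)^{-1})$. Hence $S\in\cP_d$. Also $S(x)=1$ whenever $x>0$ and $\varphi(x^2)=0$. This settles the case $\operatorname{rank}Z\le k$.

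Otherwise let $h=\ell/j$. Positivity of the roots and $\mathrm T_j'(1)=j^2$ give
\[
\varphi(-t^2)\ge1+|\varphi'(0)|t^2\ge1+t^2/h^2 .
\]
We have $\varphi(\sigma_i^2)=0$ for $i\le k$, and $0\le\varphi\le1$ on $[0,\ell^2]$. So for every nonzero singular value $x$,
\[
0\le1-S(x)\le\frac2\pi\int_0^\infty\frac x{x^2+t^2}\,\frac{h^2}{h^2+t^2}\,dt=\frac h{x+h}.
\]
This proves feasibility. Let $\Gamma=\sum_i\sigma_iS(\sigma_i)=\langle Z,Y\rangle/\tau$. Each of the first $k+1$ terms is at least $\ell/2$, so $h\le2\Gamma/((k+1)j)\le8\Gamma/(d+1)^2$. Since $\Gamma\ge\sum_i\sigma_i^2/(\sigma_i+h)$, Cauchy--Schwarz gives
\[
\|Z\|_*^2\le\Gamma\,(\|Z\|_*+qh)\le\Gamma\|Z\|_*+\frac{8q\Gamma^2}{(d+1)^2}.
\]
Thus $\|Z\|_*\le3\kappa_{\rm spec}\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
We prove~\eqref{eq:rate} for every $\kappa$-efficient oracle. Let $H=(NKT)^{1/4}$, so that $1\le H^2\le T$. The choice~\eqref{eq:param} gives
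\[
\eta\le K\eta=\frac HT\le\frac1H,\qquad \frac{H^2}{\sqrt2\,T}\le\gamma\le\frac{H^2}T .
\]
By feasibility, $x^{t+1}$ and all local iterates of round $t$ lie within Frobenius distance $\varrho:=\sqrt q\,K\eta$ of $x^t$.

\paragraph{Step 1: control variates.}
As in~\cite{nbclt}, we split the tracking error into noise and bias. Let $I_i^t$ indicate that client $i$ is sampled in round $t$, and let $\bar\xi_i^t$ be the mean of its $K$ gradient errors in that case. Define
\[
\nu_i^1=c_i^1-\nabla f_i(x^1),\qquad \nu_i^{t+1}=(1-\gamma I_i^t)\nu_i^t+\gamma I_i^t\bar\xi_i^t,\qquad b_i^t=c_i^t-\nabla f_i(x^t)-\nu_i^t .
\]
Smoothness gives $\|b_i^{t+1}\|_F\le(1-\gamma I_i^t)\|b_i^t\|_F+2L\varrho$, and $b_i^1=0$. Therefore
\[
\E\|b_i^t\|_F\le\frac{2L\varrho}{p\gamma}\le\frac{3L\sqrt q}{pH}.
\]
We may draw all client samples in advance. Conditioned on them, $\nu_i^t$ is a fixed linear combination of client $i$'s gradient errors, and distinct errors are orthogonal in expectation. Consequently $\E\|\nu_i^{t+1}\|_F^2\le(1-p\gamma)\E\|\nu_i^t\|_F^2+p\gamma^2\sigma^2/K$, and so
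\[
\E\|\nu_i^t\|_F^2\le\sigma^2\big((1-p\gamma)^{t-1}+\gamma/K\big)\le2\sigma^2 .
\]
Orthogonality across clients then yields
\[
\frac1T\sum_{t=1}^T\E\Big\|\frac1M\sum_i\nu_i^t\Big\|_F^2\le\sigma^2\Big(\frac1{N\gamma T}+\frac\gamma{MK}\Big)\le\frac{4\sigma^2}{H^2}.
\]

\paragraph{Step 2: oracle inputs.}
Every input in round $t$ has the form $Z=\hat\Delta-g=-\nabla F(x^t)+e$, where
\[
e=\hat\Delta-\big(m^t-\nabla F(x^t)\big)-\eta\big(\nabla f_i(x,\xi)-c_i^t\big).
\]
Let $\operatorname{avg}$ denote the expected average over rounds, sampled clients and local steps, taken for either of the two calls. We bound the average Frobenius norms of the three terms. The first is at most $\sqrt q/H$. By Step 1, the second is at most $(3L\sqrt q/p+2\sigma)/H$. The sample in round $t$ is independent of $b_i^t$ and $\nu_i^t$, so the third is at most
\[
\eta\Big(\sigma+L\varrho+\frac{3L\sqrt q}{pH}+\sqrt2\,\sigma\Big)\le\frac{4L\sqrt q/p+3\sigma}H .
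\]
Since $\|e\|_*\le\sqrt q\|e\|_F$, we conclude that
\begin{equation}\label{eq:err}
\operatorname{avg}\|e\|_*\le(q+7Lq/p+5\sigma\sqrt q)/H .
\end{equation}

\paragraph{Step 3: descent.}
By~\eqref{eq:eff}, the local update $Y=\cA(Z)$ satisfies
\[
\langle\nabla F(x^t),Y\rangle=\langle e,Y\rangle-\langle Z,Y\rangle\le-\frac\eta\kappa\|\nabla F(x^t)\|_*+2\eta\|e\|_*+q\eta^2 .
\]
Insert this into $F(x^{t+1})\le F(x^t)+\langle\nabla F(x^t),x^{t+1}-x^t\rangle+L\varrho^2/2$. Sum over $t$ and divide by $\eta KT=H$ to get
\[
\frac1\kappa\operatorname{avg}\|\nabla F(x^t)\|_*\le\frac{\Delta_F}H+\frac{LqK\eta}2+q\eta+2\operatorname{avg}\|e\|_*\le\frac{15B}H .
\]
Lemmas~\ref{lem:eff1} and~\ref{lem:eff2} supply the stated values of $\kappa$.

\paragraph{Step 4: the residual budget.}
By Theorem~\ref{thm:cert}, a CopulaClip call has residual at most $5qs\eta/(d+1)\le6q\eta\|Z\|_*/(d+1)$. Step 3 and~\eqref{eq:err} give $\operatorname{avg}\|Z\|_*\le22\kappa B/H$. Multiplying by $2K$ and using $K\eta=H/T$ proves the bound on $\overline{\mathfrak R}_T$. \qed

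\subsection{Proof of Theorem~\ref{thm:lower}}
For each oracle class we construct a diagonal matrix $G$ and a number $\Gamma\ge\max\{1,\|G\|_F^2\}$ with the following property. For all sufficiently large $a$, all diagonal $\hat\Delta\in\cB_\eta$, and all oracles in the class,
\begin{equation}\label{eq:slow}
|\langle G,\cA(\hat\Delta-aG)\rangle|\le\eta\Gamma .
\end{equation}
Write $z_i$ for the diagonal entries of $\hat\Delta-aG$. An odd polynomial acts on these entries separately.

\paragraph{Step 1: interval-feasible oracles.}
Let $G=\operatorname{diag}(1,\delta,\dots,\delta)$ with $\delta=(qn)^{-1/2}$. For large $a$ we have $s\ge|z_1|\ge a/2$, and $|z_i|\le2a\delta$ for $i\ge2$. By (B3), the output entries with $i\ge2$ have size at most $n\eta|z_i|/s\le4n\delta\eta$. So~\eqref{eq:slow} holds with $\Gamma=1+4qn\delta^2=5$. Moreover $\|G\|_*\ge\max\{1,\sqrt{q/n}\}$, which gives $\|G\|_*/\Gamma\ge\kappa_{\rm int}/24$.

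\paragraph{Step 2: spectrum-feasible oracles.}
If $q<4n$, then $\kappa_{\rm spec}\le4$, and we take $G=\operatorname{diag}(1,0,\dots,0)$ and $\Gamma=1$. Otherwise let the first $2n$ entries of $G$ be $\sin t_i$ with $t_i=(i-\frac12)\frac\pi{4n}$, and let the remaining entries be $\delta=q^{-1/2}$.

Let $P$ be the oracle's polynomial and $Q(t)=P(a\sin t)$. Feasibility gives $|Q|\le\eta$ at the points $\arcsin(|z_i|/a)$ for $i\le2n$. These tend to $t_i$ as $a\to\infty$, uniformly in $\hat\Delta$. Since $\pi/8<1/2$, for large $a$ every point of $[0,\pi/2]$ is within $1/(2n)$ of one of them. By (B1), $\|Q\|\le\eta+\|Q\|/2$, so $\|Q\|\le2\eta$.

By (B3), each remaining output entry has size at most $2\eta n|z_i|/a\le4n\delta\eta$. Thus~\eqref{eq:slow} holds with $\Gamma=2n+4qn\delta^2=6n$, while $\|G\|_*\ge n+\sqrt q/2$. In both cases $\|G\|_*/\Gamma\ge\kappa_{\rm spec}/24$.

\paragraph{Step 3: the objective.}
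Take $a\ge q$ large enough for~\eqref{eq:slow}, and set $D=aH\Gamma$ with $H=(NKT)^{1/4}$. Let $x^1=0$ and $f_i(x)=h(a\langle G,x\rangle)$, where
\[
h(u)=u\quad(u\ge-D),\qquad h(u)=-2D+\frac{(u+3D)_+^2}{4D}\quad(u\le-D).
\]
This objective is convex, with $\Delta_F=2D$ and $L=a^2\|G\|_F^2/(2D)\le a/(2H)$. Since $q\le H^2$, we have $Lq\le D$. Also $q\le D$, so $B\le4D$.

As long as all query points satisfy $a\langle G,x\rangle\ge-D$, every gradient and control variate equals $aG$. Then $g=aG$ and all matrices stay diagonal. By~\eqref{eq:slow}, each local step changes $a\langle G,x\rangle$ by at most $a\eta\Gamma=D/(KT)$. By induction the condition holds for the whole run. Hence, for all $t\le T$,
\[
\|\nabla F(x^t)\|_*=a\|G\|_*=\frac{\|G\|_*}\Gamma\cdot\frac DH\ge\frac{\|G\|_*}{4\Gamma}\cdot\frac BH .
\]
The theorem follows with $c=1/96$. \qed

\section{The uniform fit: proof of Theorem~\ref{thm:stall}}

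\paragraph{Step 1: an alternating polynomial.}
Let $\mathcal S$ be the compact set of $S\in\cP_d$ with $0\le S\le1$ on $[0,1]$. Let $S^\star\in\mathcal S$ maximize $S'(0)$. It is nonzero, since $x\in\mathcal S$. We claim that there are points $0<x_0<\dots<x_d\le1$ with
\[
S^\star(x_j)=1\ \text{ for even }j,\qquad S^\star(x_j)=0\ \text{ for odd }j .
\]
List in order the finitely many points of $[0,1]$ where $S^\star\in\{0,1\}$. The list starts with $x=0$. If the claim fails, the value changes at most $d$ times along the list. There is then a polynomial $u$ of degree at most $d$ with $u(x^2)>0$ where $S^\star(x)=0$, and $u(x^2)<0$ where $S^\star(x)=1$. For small $\varepsilon>0$, the polynomial $S^\star+\varepsilon xu(x^2)$ lies in $\mathcal S$ and has a larger slope at $0$. This is a contradiction.

Each zero $x_j$ with $j<d$ is interior, hence at least double. Counting multiplicities, we have found $d$ positive zeros, so
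\[
S^\star(x)=(S^\star)'(0)\,x\prod_{i=1}^d(1-x^2/\zeta_i^2),\qquad \zeta_i\ge x_1 .
\]
Thus $S^\star(x)/x$ decreases on $(0,x_1)$. Also $S^\star$ is log-concave there with its maximum at $x_0$, so it increases on $[0,x_0]$. By (B3), $S^\star(x)\le nx$, and therefore $x_0\ge1/n$.

\paragraph{Step 2: it is the unique solution.}
Let $\alpha\le1/(2n)$. The feasible points of~\eqref{eq:lp} are $P=\alpha S$ with $S\in\mathcal S$. The error at $x=\alpha$ equals $1-S(\alpha)$. Lagrange interpolation in $x^2$ gives
\[
S(\alpha)=\sum_{j=0}^dS(x_j)\,\frac\alpha{x_j}\prod_{i\ne j}\frac{\alpha^2-x_i^2}{x_j^2-x_i^2}.
\]
Since $\alpha<x_0$, the weight of $S(x_j)$ has sign $(-1)^j$. Therefore $S(\alpha)\le S^\star(\alpha)$, with equality only for $S=S^\star$. It remains to check that the error of $\alpha S^\star$ is at most $1-S^\star(\alpha)$ everywhere.
\begin{itemize}
\item For $x\le\alpha$, we have $S^\star(\alpha)\le\alpha S^\star(x)/x\le n\alpha\le1$.
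\item For $\alpha\le x\le x_0$, the error is $\frac\alpha x(1-S^\star(x))\le1-S^\star(\alpha)$.
\item For $x\ge x_0$, the error is at most $\alpha/x_0\le n\alpha\le\frac12\le1-S^\star(\alpha)$.
\end{itemize}

\paragraph{Step 3: locating a zero.}
By (B1), $S^\star(\sin t)$ needs an interval of length at least $\pi/(2n)$ to pass between $0$ and $1$. Hence
\[
\frac{(j+1)\pi}{2n}\le\arcsin x_j\le\frac\pi2-\frac{(d-j)\pi}{2n}.
\]
Let $j$ be the odd member of $\{\lfloor d/2\rfloor-1,\lfloor d/2\rfloor\}$. For $d\ge2$ we have $(j+1)/n\ge1/7$ and $(d-j)/n\ge1/5$. So $\zeta=x_j$ is a zero in $[\sin\frac\pi{14},\cos\frac\pi{10}]\subset[0.22,0.96]$. Its residual is $r_\alpha(\zeta,0)=\alpha\zeta$.

\paragraph{Step 4: a gradient that the oracle erases.}
Let $q=2048$. The orthogonal projectors of rank $q/2$ form a connected set, on which the scale~\eqref{eq:scale} is continuous. A coordinate projector has scale $1.0001$. Let $W$ be the Sylvester--Hadamard matrix of order $q$, which is symmetric with trace zero and $W^2=qI$. The projector $\frac12(I+W/\sqrt q)$ has Frobenius norm $32$ and first row sum $(1+\sqrt q)/2>23$. Its scale therefore exceeds $\sqrt{23}>1/0.22$. By continuity, some projector $\Pi$ has $s(\Pi)=1/\zeta$.

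The gradient at $x^1$ is $a\Pi$ with $|a|\ge(4d+2)\eta$. Both calls in the first local step receive $Z=-a\Pi$, provided the first returns zero. For this input, $s=|a|/\zeta$ and $\alpha=\eta\zeta/|a|\le1/(4d+2)$. Every nonzero singular value of $Z/s$ equals $\zeta$, so the output $\eta S^\star(Z/s)$ is indeed zero. Hence $\hat\Delta$, the model and all control variates stay unchanged, and the same step repeats forever. \qed

\section{Limitations}

\paragraph{Cost model.}
Degree counts the Gram products in the recurrence of~\cite{nbclt}. Compositions reach a given degree with fewer products, and we do not optimize that count. The deflated oracle needs the leading singular values, and it approximates the scaled polar factor rather than the projection. Its role is to show that $\kappa_{\rm spec}$ is the right factor for its class.

\paragraph{Scope.}
Theorem~\ref{thm:lower} concerns NBCLT-FL with the parameter-free radius~\eqref{eq:param}. It is not a lower bound for all training algorithms. We treat one matrix block and do not analyze the decentralized variant. Apart from Theorem~\ref{thm:minimax}(b) and (c), the constants are not sharp.

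\paragraph{Arithmetic.}
All statements are in exact arithmetic, and we report no experiments. Theorem~\ref{thm:stall} uses an exact solution of~\eqref{eq:lp} and a specially chosen objective. It rules out a worst-case guarantee for that design, and it does not predict failure on typical data.

\end{document}
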